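\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\T}{{\mathsf T}}

\begin{document}

\title{Smooth quality functions for a fixed number of communities\\ are either blind or hard to maximize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many methods of community detection maximize a function of the mixing matrix, which records the fraction of edges between each pair of communities. The complexity of this task has mostly been studied one function at a time. We classify all smooth functions when the number of communities is at most a fixed $k$, for both bipartite and general networks. No monotonicity is assumed, and entropic functions are smooth in our sense. If the function attains its maximum at a matrix of rank one, it is blind: on networks without hubs, a random division that ignores the edges is asymptotically optimal. In every other case, maximization is NP-hard on simple regular networks, and it has no additive approximation scheme unless NP has randomized subexponential-time algorithms. For an unrestricted number of communities, we prove a similar dichotomy for sums of $C^2$ community scores that vanish on the empty community and penalize outgoing edges.
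\end{abstract}

\maketitle

\section{Introduction}

Community detection asks for a division of a network into groups of vertices that reflects the arrangement of its edges~\cite{Fo10}. A common way to make this precise is to choose a quality function and maximize it. The best known choice is the modularity of Newman and Girvan~\cite{NeGi04}. For a bipartite network with $m$ edges, Barber~\cite{Ba07} proposed
\[
Q_b=\sum_C\Bigl(\frac{m_C}{m}-\frac{R_CB_C}{m^2}\Bigr),
\]
where $m_C$ counts the edges inside community $C$, and $R_C$ and $B_C$ are the degree sums of its red and blue vertices.

Brandes \textit{et al.}~\cite{Br08} proved that maximizing modularity is NP-hard, even with two communities. DasGupta and Desai~\cite{DaDe13} proved APX-hardness, and Dinh, Li, and Thai~\cite{DLT15} ruled out every constant approximation ratio unless $\mathrm P=\mathrm{NP}$. Additive error is therefore the usual measure of approximation~\cite{KMM21}, and the best published guarantee we know is $0.3790$~\cite{GM26}. Barber's function needed a separate hardness proof, which Miyauchi and Sukegawa~\cite{MiSu15} supplied. They pointed to a bounded number of communities and to approximation as further directions.

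Many other functions are in use, including the degree-corrected block model likelihood~\cite{KaNe11}, the mutual information of co-clustering~\cite{DMM03}, and the map equation~\cite{RoBe08}. Each can be written in terms of the \textit{mixing matrix} of the division. Behind the individual hardness proofs lies a general question: could a better choice of function make the problem easy?

General classes of quality functions have been studied for statistical consistency~\cite{BiCh09} and through axioms~\cite{LaMa14}. The closest published complexity classifications that we know concern constraint satisfaction. The dichotomy of Thapper and \v Zivn\'y~\cite{ThZi16} treats exact optimization of objectives that are linear in the mixing matrix. That of Bulatov and Marx~\cite{BuMa10} treats satisfiability with prescribed class sizes. Neither covers nonlinear objectives or their approximation.

In this study, we answer the question for every smooth function $F$ and every fixed bound $k$ on the number of communities (Theorem~\ref{thm:1}). Either $F$ is maximized by a mixing matrix that shows no structure at all, or maximizing $F$ is NP-hard. In the second case there is also no additive approximation scheme, unless NP has randomized subexponential-time algorithms. Under that assumption, a smooth function has a randomized additive approximation scheme on regular networks \textit{if and only if} the edges can be ignored. The function may reward assortative, disassortative, or any other structure. The theorem covers all the functions named above, for every $k\ge2$. For an unrestricted number of communities, we obtain the same two hardness statements for $C^2$ sums over communities that vanish on the empty community and penalize outgoing edges, unless one community is always optimal (Theorem~\ref{thm:2}).

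The proof starts from a weighted perfect matching on a uniform background. In this network the pairs can be exchanged freely, so an optimal division is highly degenerate. We break the ties by a small perturbation that encodes a hard problem. The hard problems come from H{\aa}stad~\cite{Ha01} and Khot~\cite{Kh06}. We also use the encoding of cuts by Alon and Naor~\cite{AlNa06}, the idea of a core from valued constraint satisfaction~\cite{ThZi16}, and a three-terminal gadget in the spirit of Dahlhaus \textit{et al.}~\cite{Da94}.

\section{Preliminaries}

Consider an ordered division $C_1,\dots,C_k$, where empty communities are allowed. For a bipartite network, the mixing matrix $e$ has as its entry $e_{ij}$ the fraction of edges with red end in $C_i$ and blue end in $C_j$. For a general network, $e_{ij}$ is the fraction of the $2m$ oriented edges that go from $C_i$ to $C_j$. Let $\Delta$ be the set of nonnegative $k\times k$ matrices with sum $1$, restricted to symmetric matrices for general networks. We write $p$ and $q$ for the vectors of row and column sums, and $[k]=\{1,\dots,k\}$.

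A function $F$ on nonnegative $k\times k$ matrices is \textit{smooth} if $(a_{ij})\mapsto F((a_{ij}^2))$ is continuously differentiable. Every $C^1$ function is smooth, and so is $t\log t$ when $t$ is a linear form with nonnegative coefficients. A smooth $F$ is H\"older continuous with exponent $1/2$ on $\Delta$. Moreover,
\[
\psi_{ij}(e)=\sqrt{e_{ij}}\;\partial_{ij}F(e),\qquad \psi_{ij}(e)=0\ \text{ if } e_{ij}=0,
\]
is continuous, because $F((a_{ij}^2))$ is even in each variable. We call $F$ \textit{blind} if its maximum on $\Delta$ is attained at a matrix $pq^\T$.

\begin{problem}[$F$-MAXIMIZATION]\label{p:1}
Given a network, find a division into at most $k$ communities that maximizes $F(e)$.
\end{problem}

\begin{problem}[$f$-MAXIMIZATION]\label{p:2}
Given a bipartite network, find a division into any number of communities that maximizes $Q=\sum_C f(m_C/m,R_C/m,B_C/m)$.
\end{problem}

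The functions $F$ and $f$ are fixed. A solution is \textit{$\delta$-optimal} if its value is at least the optimum minus $\delta$. We call a problem \textit{hard} if both of the following hold.
\begin{itemize}
\item Finding an optimal division is NP-hard.
\item Unless $\mathrm{NP}\subseteq\bigcap_{\eta>0}\mathrm{BPTIME}(2^{n^\eta})$, there is $\delta>0$ such that no randomized polynomial-time algorithm finds a $\delta$-optimal division.
\end{itemize}
The following problem is the source of our main reductions.

\begin{problem}[BILINEAR]
We are given $L$ in unary and a matrix $M$ with rows $U$ and columns $U'$, none of them zero. Its entries are multiples of $1/L$, and $\sum|M_{uv}|=1$. Find $x\in[0,1]^U$ and $y\in[0,1]^{U'}$ that maximize $x^\T My$.
\end{problem}

The optimum $\opt(M)\in[0,1]$ is attained at $0/1$ vectors, and any pair can be rounded to such vectors without loss. Let $\mu_u$ be the largest power of $2$ not exceeding $\sum_v|M_{uv}|$, and define $\nu_v$ likewise for columns. Let $\Lambda\le4L$ be the least positive integer with
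\[
M_{uv}\ge-\Lambda\mu_u\nu_v\quad\text{for all }u,v.
\]
We say that BILINEAR \textit{reduces} to a problem if, for every $\varepsilon>0$, there are $\delta>0$ and two polynomial-time algorithms as follows. The first builds a network from $M$. The second turns any $(\delta/\Lambda)$-optimal division of it into an $\varepsilon$-optimal pair $x,y$.

We use two published results.
\begin{description}
\item[H{\aa}stad~\cite{Ha01}] For some $\varepsilon_0>0$, it is NP-hard to find a cut within $\varepsilon_0|E|$ of the maximum in a graph with edge set $E$.
\item[Khot~\cite{Kh06}] For every $\eta>0$, there are constants $d$ and $s<s'$ and a possibly randomized reduction, running in time $2^{O(n^\eta)}$, from SAT to hypergraphs with edges of size at most $d$, repetitions allowed. For a satisfiable formula, some half of the vertices contains a fraction at least $s'$ of the edges. Otherwise, no half contains a fraction more than $s$.
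\end{description}

\begin{lem}\label{lem:source}
A problem to which BILINEAR reduces is hard.
\end{lem}

\begin{proof}
Given a graph, let $x^\T My=\frac1{4|E|}\sum y_{uv}(x_u-x_v)$, summed over oriented edges. For a $0/1$ vector $x$, the maximum over $y$ is the size of the cut divided by $4|E|$. Thus exact maximization is NP-hard.

Now take Khot's hypergraph, with $n'$ vertices. Use row variables $x_0,x_v$ and column variables $y_0,x'_v,y_g$, where $v$ ranges over vertices and $g$ over edges. Let $\bar x$ and $\bar x'$ be the averages of the $x_v$ and of the $x'_v$. Consider
\begin{multline*}
\mathbb E_g\Bigl[y_g\Bigl(\sum_{v\in g}x_v-(|g|-1)x_0\Bigr)\Bigr]-W\Bigl(\bar x-\frac{x_0}2\Bigr)\Bigl(\bar x'-\frac{y_0}2\Bigr)\\
-W\,\mathbb E_v[x_vy_0+x_0x'_v-2x_vx'_v]+W'x_0y_0,
\end{multline*}
where $W=\lceil2d^2/(s'-s)\rceil$ and the constant $W'$ is large enough to force $x_0=y_0=1$. For $0/1$ values, the third expectation or average, $\mathbb E_v[\cdots]$, is the fraction of $v$ with $x_v\ne x'_v$, which is at least $|\bar x-\bar x'|$. Hence $x'=x$ is optimal. The optimum is therefore $W'$ plus the maximum, over vertex sets $X$, of the fraction of edges inside $X$ minus $Wt^2$, where $t=|X|/n'-1/2$.

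For a satisfiable formula this maximum is at least $s'$. Otherwise it is at most $s+d^2/W\le(s+s')/2$. Indeed, for $t>0$, deleting $tn'$ random vertices of $X$ hits a given edge with probability at most $2dt$, so $X$ contains a fraction at most $s+2dt$.

The coefficients have bounded absolute sum, so a constant gap survives normalization. Row $x_0$ and column $y_0$ have weight $\Omega(1)$. The only negative coefficients outside them equal $-W/n'^2$, and lie in rows and columns of weight $\Omega(1/n')$. Thus $\Lambda=O(1)$. If $\delta$-optimal divisions could be found for every $\delta$, then SAT could be decided in randomized time $2^{O(n^\eta)}$ for every $\eta$.
\end{proof}

A \textit{weighted network} is a nonnegative rational matrix $A$ with sum $1$, whose rows are red nodes and whose columns are blue nodes. A \textit{fractional division} gives each red node $t$ a probability vector $\sigma_t$ on the community labels, and each blue node $t'$ a probability vector $\tau_{t'}$. Its mixing matrix is $\sum A_{tt'}\sigma_t\tau_{t'}^\T$. It is \textit{integral} if all these vectors are point masses.

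\begin{lem}\label{lem:real}
Let $D$ be a positive integer with $DA$ integral, and let $\pi\ge D$ be prime. One can build a simple bipartite network $G$ with $\pi^2$ vertices for each node, in time polynomial in its size, with the following property. A division of $G$ and the fractional division that records its proportions have mixing matrices with the same row and column sums. Their entries differ by at most $\pi^{-1/2}$, and their diagonals differ by at most $\pi^{-1/2}$ in $\ell_1$ norm. If all row and column sums of $A$ are equal, then $G$ is regular.
\end{lem}

\begin{proof}
Replace each node by a copy of $\mathbb F_\pi^2$. Join $(t,u)$ to $(t',v)$ when $u_1v_1+u_2+v_2\in\{1,\dots,DA_{tt'}\}$. Each value of this form gives a $\pi$-regular incidence matrix $Z$. Two distinct points have one common neighbor if their first coordinates differ, and none otherwise. Hence $ZZ^\T\preceq\pi I$ on vectors with sum zero. Sets of densities $\xi$ and $\xi'$ are thus joined by $\pi^3\xi\xi'\pm\pi^{5/2}\sqrt{\xi\xi'}$ edges of $Z$. Sum over all values and node pairs, divide by $m=D\pi^3$, and apply Cauchy--Schwarz for the diagonal.
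\end{proof}

The resulting error is $O(\pi^{-1/4})$ for a smooth $F$, and $O(\pi^{-1/2})$ for a $C^1$ function $f$. Every integral division comes from a division of $G$. For fixed $k$, every fractional division does so up to an error $O(\pi^{-2})$. We may take $\pi$ polynomially large. It therefore suffices to construct weighted networks of polynomial size and denominator, and to decode fractional divisions. In Sec.~\ref{sec:free} we compare these only with integral divisions.

\section{A fixed number of communities}\label{sec:fixed}

Let $F$ be smooth and not blind. We work with bipartite networks until the proof of Theorem~\ref{thm:1}. For $z\in\Delta$ with row and column sums $p$ and $q$, put
\[
T_rz=rz+(1-r)pq^\T,\qquad V(r)=\max_{z\in\Delta}F(T_rz).
\]
Let $X_r$ be the set of maximizers. Call a matrix $c$ \textit{additive} if $c_{ij}=\alpha_i+\beta_j$ for some $\alpha$ and $\beta$.

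\begin{lem}\label{lem:r}
There is a rational $r\in(0,1)$ with the following property. For every $z\in X_r$, the matrix $(\partial_{ij}F(T_rz))_{i\in I,j\in J}$ is not additive, where $I$ and $J$ are the supports of $p$ and $q$.
\end{lem}

\begin{proof}
For $0<r<1$, the matrix $e=T_rz$ has support $I\times J$, and
\[
g(r,z):=\frac{\partial}{\partial r}F(T_rz)=\sum_{I\times J}\partial_{ij}F(e)\,(z_{ij}-p_iq_j).
\]
Since $|z_{ij}-p_iq_j|\le e_{ij}/\min(r,1-r)$ and $\psi_{ij}$ is continuous, $g$ is continuous on $(0,1)\times\Delta$. Thus $V$ is locally Lipschitz on $(0,1)$. It is continuous on $[0,1]$, and $V(0)<V(1)$ because $F$ is not blind. Hence $V'(r_0)>0$ at some point $r_0$ of differentiability.

For $z\in X_{r_0}$, the function $V(r)-F(T_rz)$ is nonnegative and vanishes at $r_0$, so $g(r_0,z)=V'(r_0)>0$. By compactness, $g(r,z)>0$ for all $r$ near $r_0$ and all $z\in X_r$. An additive matrix would give $g=0$, because $z-pq^\T$ has zero row and column sums.
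\end{proof}

Fix this $r$. We do not know which maximizer an algorithm will approach, so we need one gadget that works for every nonadditive gradient. Call a matrix $P$ \textit{balanced} if all its rows and columns sum to zero. For an $I\times J$ matrix $c$, and fractional labels $\sigma_a$ on $I$ and $\tau_b$ on $J$, put
\[
\val_c(\sigma,\tau)=\sum_{a,b}P_{ab}\,\sigma_a^\T c\,\tau_b.
\]
Its maximum $\opt_c(P)$ is attained at integral labels. Adding an additive matrix to $c$ does not change $\val_c$. Let $\|c\|$ be the largest absolute entry of $c$ after its rows and columns have been centered.

\begin{lem}\label{lem:gadget}
For every $k$ and $\varepsilon>0$, there are constants $K,\gamma>0$ and a polynomial-time algorithm that turns $M$ into a balanced matrix $P$, with common denominator $O(L)$, such that the following hold.
\begin{enumerate}
\item[(i)] The rows and columns of $P$ have weights $\tilde\mu_a,\tilde\nu_b\ge1/(KL)$, which are powers of $2$ and have sum at most $1$ on each side. They satisfy
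\[
\sum_b|P_{ab}|\le K\tilde\mu_a,\qquad\sum_a|P_{ab}|\le K\tilde\nu_b,\qquad P_{ab}\ge-K\Lambda\tilde\mu_a\tilde\nu_b.
\]
\item[(ii)] The matrix $P$ contains at most $K$ marked copies of $M$. Let $I,J\subseteq[k]$, let $c$ be nonadditive, and suppose that $\val_c(\sigma,\tau)\ge\opt_c(P)-\gamma\|c\|$. Then for some marked copy and some $I'\subseteq I$ and $J'\subseteq J$, the pair $x_u=\sigma_u(I')$, $y_v=\tau_v(J')$ is $\varepsilon$-optimal for $M$.
\end{enumerate}
\end{lem}

\begin{proof}
First fix $I$, $J$, and a centered $c$ with $\|c\|=1$. Let $S$ and $T$ be finite sets of rows and columns, each with a distinguished element $0$. The \textit{pattern} of an integral labeling is
\[
D_{ab}=c_{\sigma(a)\tau(b)}-c_{\sigma(0)\tau(b)}-c_{\sigma(a)\tau(0)}+c_{\sigma(0)\tau(0)}.
\]
Every linear function of the pattern equals $\val_c$ for a balanced matrix. Call a pattern \textit{extreme} if it is a vertex of the convex hull of all patterns on $S\times T$. A pattern has at most $k$ distinct rows and at most $k$ distinct columns. Choose $S$, $T$, and an extreme pattern $D$ that maximize the number of distinct rows plus the number of distinct columns. Since $c$ is nonadditive, a nonzero extreme $2\times2$ pattern exists, and so $D\ne0$.

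Now add further rows and columns. The patterns that restrict to $D$ span a face of the larger convex hull, so the vertices of this face are extreme. By maximality, every row of such a vertex repeats a row indexed by $S$, and every column repeats a column indexed by $T$. The vertex is therefore obtained by letting each new row or column copy the label of an old one.

Apply this with one new row for each label in $I$ and one new column for each label in $J$. For every labeling of $S$ and $T$ with pattern $D$, we obtain random maps $\alpha:I\to S$ and $\beta:J\to T$ with the following property. \textit{The pattern of any extension is the average of the patterns obtained when each new row $u$ copies $\alpha(\sigma(u))$ and each new column $v$ copies $\beta(\tau(v))$.}

The convex hull of the columns of $D$ has an edge. Let columns $b_0$ and $b_1$ be its ends. The quantity $D_{ab_1}-D_{ab_0}$ vanishes for $a=0$ but not for all $a$. It therefore varies along some edge of the convex hull of the rows. Name the ends of that edge $a_0$ and $a_1$ so that
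\[
\kappa:=D_{a_1b_1}-D_{a_1b_0}-D_{a_0b_1}+D_{a_0b_0}>0.
\]
Choose a linear function $\lambda_1$ that is constant on this edge and smaller by at least $1$ on every row of $D$ off it. Choose $\lambda_2$ likewise for columns. Choose a linear function $\lambda_0$ that is larger by at least $1$ at $D$ than at every other pattern on $S\times T$. For a pattern $D'$ on $(S\sqcup U)\times(T\sqcup U')$, put
\begin{align*}
\Omega(D')={}&W\lambda_0(D'_{S,T})+8\sum_u\mu_u\lambda_1(D'_{u,T})+8\sum_v\nu_v\lambda_2(D'_{S,v})\\
&+\sum_{u,v}M_{uv}\,(D'_{uv}-D'_{a_0v}-D'_{ub_0}+D'_{a_0b_0}).
\end{align*}
Let $\Omega_0$ be the value when all of $U$ copies $a_0$, all of $U'$ copies $b_0$, and $D'_{S,T}=D$. For a large constant $W$, every pattern with $D'_{S,T}\ne D$ has $\Omega\le\Omega_0$.

For a row $a$ on the chosen edge, let $\xi(a)\in[0,1]$ be its position from $a_0$ to $a_1$. Put $\xi(a)=0$ for other rows, and define $\xi'(b)$ likewise for columns. Suppose that $u$ copies $a$ and $v$ copies $b$. If both lie on their edges, the last parenthesis equals $\kappa\xi(a)\xi'(b)$. In any case its absolute value is at most $4$. A row $u$ off the edge thus gains at most $8\mu_u$ in the last sum, and loses at least $8\mu_u$ through $\lambda_1$. The same holds for columns. Hence every copying labeling satisfies
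\[
\Omega\le\Omega_0+\kappa\,x^\T My,
\]
where $x$ and $y$ are the values of $\xi$ and $\xi'$ at the copied rows and columns. Equality holds when only $a_0,a_1,b_0,b_1$ are copied. In particular, $\max\Omega\ge\Omega_0+\kappa\opt(M)$.

Given fractional labels, sample all labels independently. Then fix the labels of $S$ and $T$, and the maps $\alpha$ and $\beta$, so that the conditional expectation of $\Omega$ does not decrease. This gives functions $I\to[0,1]$ and $J\to[0,1]$ whose averages $x_u$ and $y_v$ under $\sigma_u$ and $\tau_v$ satisfy the last inequality. If the fixed pattern is not $D$, the zero functions do so. By bilinearity, both functions can be taken to be indicators. Thus a $\kappa\varepsilon$-optimal labeling gives the conclusion of (ii).

Replace the coefficients of $W\lambda_0$, $\lambda_1$, and $\lambda_2$ by nearby rationals, and allow $c$ to vary in a small neighborhood. This changes $\Omega$ by at most $\kappa\varepsilon/4$, uniformly in $M$. So a $(\kappa\varepsilon/2)$-optimal labeling suffices throughout the neighborhood. The balanced matrix representing $\Omega$ equals $M$ on $U\times U'$. Its entries are $O(\mu_u)$ on $U\times T$, $O(\nu_v)$ on $S\times U'$, and $O(1)$ on $S\times T$. Give the elements of $S$ and $T$ weight $1$.

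Finally, finitely many of these neighborhoods cover all centered $c$ with $\|c\|=1$, for all $I$ and $J$. Let $P$ be the direct sum of the corresponding matrices, and divide all weights by a suitable constant power of $2$. This gives (i). A $\gamma$-optimal labeling of a direct sum is $\gamma$-optimal on each summand, which gives (ii).
\end{proof}

We now construct the network. It depends on an integer $H$ and rational constants $\omega\le1/2$ and $\theta_0$, all chosen later in terms of $F$ and $\varepsilon$. Put $\theta_h=\theta_0\omega^{H-h}/\Lambda$ for $1\le h\le H$, and let $N$ be a polynomially large power of $2$.
\begin{description}
\item[Step 1] Take $N$ pairs, each consisting of a red and a blue node. Put weight $r/N$ between the two nodes of each pair.
\item[Step 2] Add weight $(1-r)/N^2$ between every red node and every blue node.
\item[Step 3] For each $h$, choose a set $R_{h,a}$ of $4^{-h}\tilde\mu_aN$ pairs for each row $a$ of $P$, and a set $B_{h,b}$ of $4^{-h}\tilde\nu_bN$ pairs for each column $b$. Take all these sets disjoint. The sets with index $h$ form \textit{level} $h$.
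\item[Step 4] Spread the signed weight $\theta_hP_{ab}$ uniformly between the red nodes of $R_{h,a}$ and the blue nodes of $B_{h,b}$.
\end{description}
We require $\theta_0K16^H\le(1-r)/4$. By Lemma~\ref{lem:gadget}(i), every weight is then at least $(1-r)/(2N^2)$. All row and column sums equal $1/N$, and the common denominator is polynomial.

For a fractional division, put $z=\frac1N\sum_t\sigma_t\tau_t^\T$, with row and column sums $p$ and $q$. Let $\sigma_{h,a}$ be the average of $\sigma_t$ over $R_{h,a}$, and let $\tau_{h,b}$ be the average of $\tau_t$ over $B_{h,b}$. The mixing matrix is
\[
e=T_rz+\sum_h\theta_hE_h,\qquad E_h=\sum_{a,b}P_{ab}\,\sigma_{h,a}\tau_{h,b}^\T.
\]
The entries of $E_h$ have absolute sum at most $K$. Also, $|E_h(i,j)|\le K\sum_a\tilde\mu_a\sigma_{h,a}(i)\le K4^hp_i$, and similarly for $q_j$. Thus
\begin{equation}\label{eq:E}
|E_h(i,j)|\le K4^h\sqrt{p_iq_j}.
\end{equation}

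\begin{lem}\label{lem:local}
For every $z^*\in X_r$, there are $h$ and $\omega^*>0$, independent of $M$ and $H$, with the following property. Suppose that $H\ge h$, that $\omega,\theta_0\le\omega^*$, and that $N^{-1/2}\le\omega^*\theta_h$. Consider an $\omega^*\theta_h$-optimal fractional division with $\|z-z^*\|_\infty<\omega^*$. Then for some marked copy of $M$ and some $I',J'\subseteq[k]$, the pair $x_u=\sigma_{h,u}(I')$, $y_v=\tau_{h,v}(J')$ is $\varepsilon$-optimal.
\end{lem}

\begin{proof}
Let $I$, $J$, and the nonadditive matrix $c$ be given by Lemma~\ref{lem:r} at $z^*$. Choose $h$ so that $3\cdot4^{-h}$ is at most half the least positive entry of $z^*$. The levels $g\ge h$ contain a fraction less than $3\cdot4^{-h}$ of the pairs. Below, $o(1)$ tends to zero with $\omega^*$, uniformly in $M$ and $H$.

Put $\hat e=T_rz+\sum_{g>h}\theta_gE_g$. Every matrix $\tilde e$ on the segment from $\hat e$ to $e$ is within $o(1)$ of $T_rz^*$. It satisfies $\tilde e_{ij}\ge(1-r)p_iq_j/2$, and $\tilde e_{ij}=0$ when $p_iq_j=0$. On $I\times J$ we have $\partial_{ij}F(\tilde e)=c_{ij}+o(1)$. On the other positive entries, \eqref{eq:E} gives
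\[
|\partial_{ij}F(\tilde e)E_g(i,j)|\le K4^h\sqrt{2/(1-r)}\;|\psi_{ij}(\tilde e)|=o(1)\qquad(g\le h).
\]
Since $\sum_{g<h}\theta_g\le2\omega\theta_h$, the mean value theorem yields
\begin{equation}\label{eq:lin}
F(e)=F(\hat e)+\theta_h\Bigl(\sum_{I\times J}c_{ij}E_h(i,j)+o(1)\Bigr).
\end{equation}

We construct a competing division, leaving the levels above $h$ unchanged. Label the red nodes of $R_{h,a}$ and the blue nodes of $B_{h,b}$ according to an integral labeling that attains $\opt_c(P)$. Label the other node of each such pair so that the two labels form a position in the support of $z^*$.

Let $z_1$ be the contribution of the levels $g\ge h$ to the new matrix $z'$. Then $z_1\le z$ entrywise. On the support of $z^*$ this follows from the choice of $h$, and elsewhere only unchanged pairs contribute to $z_1$. We can therefore label all remaining pairs integrally so that $\|z'-z\|_\infty\le1/N$.

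The new matrix $\hat e'$ differs from $\hat e$ by $O(1/N)$, so $F(\hat e')=F(\hat e)+O(N^{-1/2})$. Apply \eqref{eq:lin} to both divisions. Near-optimality of the original one gives
\[
\sum_{I\times J}c_{ij}E_h(i,j)\ge\opt_c(P)-o(1).
\]
Move the mass of each $\sigma_{h,a}$ outside $I$ to one fixed label in $I$, and do the same for $\tau_{h,b}$ and $J$. This changes the left side by $O(4^h\sum_{i\notin I}p_i+4^h\sum_{j\notin J}q_j)=o(1)$, and turns it into $\val_c$. For small $\omega^*$, Lemma~\ref{lem:gadget}(ii) applies. The moved mass is accounted for by adding $[k]\setminus I$ to $I'$, or $[k]\setminus J$ to $J'$, when necessary.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:1}
Fix $k\ge2$ and a smooth $F$, and consider either bipartite or general networks.
\begin{enumerate}
\item[(a)] If $F$ is blind, then a random division that ignores the edges is $o(1)$-optimal with probability $1-o(1)$ on networks of maximum degree $o(m)$.
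\item[(b)] Otherwise Problem~\ref{p:1} is hard, even on simple regular networks.
\end{enumerate}
\end{thm}

\begin{proof}
For (a), let $pq^\T$ maximize $F$. Label red vertices independently according to $p$, and blue vertices according to $q$. For general networks $p=q$, and we use it for all vertices. Then $e_{ij}$ has mean $p_iq_j$ and variance $O(d_{\max}/m)$. Continuity of $F$ finishes the argument.

For (b), first consider bipartite networks. Finitely many of the open balls in Lemma~\ref{lem:local} cover the compact set $X_r$. Let $H$ be the largest of their levels, and let $\omega$ be at most each of their radii. There is $\zeta>0$ such that every $z$ with $F(T_rz)\ge V(r)-\zeta$ lies in one of these balls.

Take $\theta_0\le\min(\omega,\zeta/4)$ small enough to meet the earlier requirement and to ensure $|F(e)-F(T_rz)|\le\zeta/4$ for all divisions. Take $N$ so large that $N^{-1/2}\le\omega\theta_1$ and some integral division has $F(T_rz)\ge V(r)-\zeta/4$. Every $\omega\theta_1$-optimal fractional division then has $F(T_rz)\ge V(r)-\zeta$, so Lemma~\ref{lem:local} applies to it.

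The decoder tries all levels, all marked copies, and all $I',J'\subseteq[k]$, and returns the best pair $x,y$. Since $\omega\theta_1$ is a constant divided by $\Lambda$, Lemmas~\ref{lem:real} and~\ref{lem:source} prove hardness. The algorithms contain only finitely many constants that depend on $F$, and they never evaluate $F$.

For general networks, forget the colors of the $2N$ nodes. Split each weight of Steps 1 and 4 equally between the two orientations. In Step 2, put weight $(1-r)/(4N^2)$ on every ordered pair of nodes. All weights remain at least half of this amount. The formula for $e$ holds with $z$ and $E_h$ replaced by their symmetric parts, and \eqref{eq:E} holds with an extra factor $2$.

The proof of Lemma~\ref{lem:r}, on symmetric matrices, shows that the symmetric part $c$ of the gradient is nonadditive on $I\times I$. We use this $c$ in Lemma~\ref{lem:local}. The competitor is constructed in the same way, since $z-z_1$ is now a nonnegative symmetric matrix. Finally, delete the loops and renormalize, which changes $e$ by $O(1/N)$. The form in Lemma~\ref{lem:real} is symmetric in $u$ and $v$, so the same rule produces a simple regular graph with the same entrywise error.
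\end{proof}

On a regular network with $n$ vertices, $d_{\max}/m=2/n$. Part (a), with exhaustive search for bounded $n$, is therefore a randomized additive approximation scheme. Also, $p$ and $q$ then equal the proportions of vertices in the communities, so (b) covers functions that use these proportions in place of degree sums.

Barber's function is $\sum_i(e_{ii}-p_iq_i)$. The block model likelihood and the co-clustering objective are, up to constants, $\sum e_{ij}\log(e_{ij}/p_iq_j)$. These functions and the standard modularity vanish at matrices of rank one and are positive at $\operatorname{diag}(1/2,1/2,0,\dots,0)$. So none of them is blind. For the two-level map equation, let $F$ be the saving in code length over the division with one module. It is a linear combination of terms $t\log t$ and equals $\log2$ at the same diagonal matrix. At rank one the walk is memoryless, and Shannon's bound gives $F\le0$. Hence part (b) applies to all these functions for every $k\ge2$.

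\section{An unrestricted number of communities}\label{sec:free}

Let $f:\mathbb R^3\to\mathbb R$ be $C^2$ with $f(0,0,0)=0$, and put $\varphi(v)=f(v,v,v)$. We call $f$ \textit{cut-averse} if, for some $\beta>0$,
\begin{equation}\label{eq:averse}
f(w,R,B)\le\varphi(v)-\beta(v-w),\qquad v=(R+B)/2,
\end{equation}
whenever $0\le w\le\min(R,B)$ and $R+B-w\le1$. For a community, $2m(v-w)$ is the number of outgoing edges. Barber's function satisfies \eqref{eq:averse} with $\beta=1/2$. Every $f=g(w,v)$ with $\partial_wg>0$ is also cut-averse, which includes modularity with any resolution parameter.

Assume that $f$ is cut-averse and that $\sum_i\varphi(p_i)>\varphi(1)$ for some finite probability vector $p$. We make two normalizations.

First, let $A$ be a real matrix whose row sums and column sums are both given by a probability vector $\mathsf m$. Evaluating $f$ on $rA+(1-r)\mathsf m\mathsf m^\T$ is the same as evaluating $f(rw+(1-r)RB,R,B)$ on $A$. This function tends to $f$ in $C^1$ on bounded sets as $r\to1$. The point $(w,R,B)$ is within $\ell_1$ distance $3(v-w)$ of $(v,v,v)$, so both assumptions persist for a rational $r<1$ near $1$, with $\beta$ halved. We replace $f$ by this function. In return, we may use negative weights $A_{ab}\ge-(1-r)\mathsf m_a\mathsf m_b$. Second, we subtract $\varphi'(0)(R+B)/2$, which shifts $Q$ by a constant. Then $\varphi'(0)=0$.

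Put $b(v)=\partial_wf(v,v,v)$. By \eqref{eq:averse} and continuity, $b\ge\beta$ on $[0,1]$. Let $K_0$ bound $|\partial_wf|$ on $[-2,2]^3$.

A \textit{profile} is a sequence $p_1\ge p_2\ge\dots\ge0$ with sum at most $1$. Profiles form a compact set under coordinatewise convergence. Since $\varphi(t)=O(t^2)$, the function $\Phi(p)=\sum\varphi(p_i)$ is continuous, and it has a maximum $\Phi^*>\varphi(1)$. Rounding a profile down to multiples of $1/N$, and filling it up with entries $1/N$, gives a finite probability vector and changes $\Phi$ by $O(1/N)$.

Our networks consist of red--blue pairs $a$ with masses $\mathsf m_a$ summing to $1$. They have the form $A=\operatorname{diag}(\mathsf m)+Y$, where $Y$ is symmetric and balanced. For a fractional division, let $v_C$ be the average of the red and blue masses of $C$, and put
\[
\chi=\sum_a\mathsf m_a(1-\sigma_a^\T\tau_a).
\]
Let $\ell(a)$ be a label maximizing $\sigma_a+\tau_a$. Let $v^\ell_C$ be the mass of the pairs with $\ell(a)=C$, and let $Y_C$ be the sum of $Y$ over those rows and columns. Thus $-Y_C$ is the weight leaving that set.

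\begin{lem}\label{lem:round}
Put $\rho=\min(1,\beta/8K_0)$, and suppose that $\sum_b|Y_{ab}|\le\rho\,\mathsf m_a$ for all $a$. Then $\sum_C|v_C-v_C^\ell|\le2\chi$, and
\[
Q\le\Phi(v)-\frac\beta2\chi+\sum_Cb_CY_C,
\]
where $|b_C|\le K_0$ and $b_C=b(v_C)+O(\chi+\sum|Y_{ab}|)$. Equality holds when $\chi=0$.
\end{lem}

\begin{proof}
The internal weight of $C$ is $w_C+y_C$, where $w_C=\sum_a\mathsf m_a\sigma_a(C)\tau_a(C)$ and $y_C=\sum Y_{ab}\sigma_a(C)\tau_b(C)$. We have $\sum_C(v_C-w_C)=\chi$. The mean value theorem and \eqref{eq:averse} give $Q\le\Phi(v)-\beta\chi+\sum b_Cy_C$, with $b_C$ as stated.

The largest entry of $(\sigma_a+\tau_a)/2$ is at least its squared Euclidean norm, and hence at least $\sigma_a^\T\tau_a$. The $\ell_1$ distances of $\sigma_a$ and $\tau_a$ from the point mass at $\ell(a)$ thus sum to at most $4(1-\sigma_a^\T\tau_a)$. This gives the bound on the masses, and also $\sum_C|y_C-Y_C|\le4\rho\chi\le\beta\chi/2K_0$. If $\chi=0$, each pair lies in one community, and no step loses anything.
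\end{proof}

\begin{lem}\label{lem:A}
If some maximizer of $\Phi$ has $p_2>0$, then BILINEAR reduces to Problem~\ref{p:2}.
\end{lem}

\begin{proof}
Let $B^*\ge2\beta$ be the supremum of $b(p_i)+b(p_j)$ over maximizers $p$ and indices $i\ne j$ with $p_i,p_j>0$. Fix a small $\varepsilon>0$. Choose a maximizer $p^*$ and two positive entries for which this sum is at least $B^*-\varepsilon$. Let $\eta$ be a power of $2$ such that both entries are at least $6\eta$.

Take $N$ pairs of mass $1/N$, where $N$ is a power of $2$. Write $\mu_v=\nu_v$ for $v\in U'$. Form disjoint groups: one of $\eta\mu_aN$ pairs for each $a\in U\sqcup U'$, and four groups $s,s',t,t'$ of $\eta N$ pairs each. With $W=\lceil16K_0/\beta\rceil$, put
\begin{align*}
g(X)={}&(X_s-X_t)^2+\sum_{u,v}M_{uv}(X_u-X_t)(X_v-X_t)\\
&-W\Bigl[(X_s-X_{s'})^2+(X_t-X_{t'})^2+\sum_{a\in U\sqcup U'}\mu_a(X_a-X_s)(X_a-X_t)\Bigr].
\end{align*}
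Write $g=-\sum_{\{a,b\}}\omega_{ab}(X_a-X_b)^2$. Here $\omega_{uv}=M_{uv}/2$. The other coefficients are $O(\mu_a)$ between $a$ and the four special groups, and $O(1)$ among those groups.

Spread weight $\theta\omega_{ab}$ uniformly between groups $a$ and $b$, where $\theta=\theta_0/\Lambda$. Complete this to a symmetric balanced $Y$ by choosing its diagonal. For a small constant $\theta_0$, the negative weights are permitted and Lemma~\ref{lem:round} applies. Choose an independent uniform representative of each group, and let $X^C$ indicate which representatives have label $C$ under $\ell$. Then $Y_C=\theta\,\mathbb E\,g(X^C)$.

Take an optimal $0/1$ pair for $M$. Put $s$, $s'$, and the groups with value $1$ in one community. Put $t$, $t'$, and the groups with value $0$ in another. Use the remaining pairs to complete the rounded profile $p^*$, with these two communities as the chosen entries. Both have $g=1+\opt(M)$. For small $\theta_0$ and polynomially large $N$, this division has
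\begin{equation}\label{eq:low}
Q\ge\Phi^*+\theta\bigl(B^*(1+\opt(M))-3\varepsilon\bigr).
\end{equation}

Consider a fractional division whose value is at least this bound minus $\varepsilon\theta$. Lemma~\ref{lem:round} gives $\chi=O(\theta_0)$ and $\Phi^*-\Phi(v)=O(\theta_0)$. For small $\theta_0$, all $b_C$ lie in $[\beta/2,K_0]$. By compactness, we also have $b_C+b_{C'}\le B^*+\varepsilon$ whenever $C\ne C'$ and $v^\ell_C,v^\ell_{C'}\ge\varepsilon\eta$.

Fix the representatives, and put $Z=\sum_Cb_Cg(X^C)$. Every term in the square bracket is nonnegative at $0/1$ values. Suppose that the label of $a$ is neither $\ell(s)$ nor $\ell(t)$. Changing it to $\ell(t)$ removes a penalty of at least $W\beta\mu_a/2$, and changes the terms involving $M$ by at most $8K_0\mu_a$. Making all such changes shows that $Z\le0$ if $\ell(s)=\ell(t)$. Otherwise it shows that
\[
Z\le(b_{\ell(s)}+b_{\ell(t)})(1+x^\T My)\le4K_0,
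\]
where $x$ and $y$ indicate the label $\ell(s)$. If $\ell(s')\ne\ell(s)$ or $\ell(t')\ne\ell(t)$, a further penalty of at least $W\beta$ makes $Z\le0$.

The probability that $s$ and $s'$ share a label $C$ with $v_C^\ell<\varepsilon\eta$ is at most $\varepsilon$. The same holds for $t$ and $t'$. Let $x^C$ and $y^C$ record the fraction of each group labeled $C$. Conditioning on $\ell(s)$, we obtain
\[
Q\le\Phi^*+\theta\,\mathbb EZ\le\Phi^*+\theta\Bigl((B^*+\varepsilon)\bigl(1+\max_C(x^C)^\T My^C\bigr)+8K_0\varepsilon\Bigr).
\]
Comparison with \eqref{eq:low} shows that the best pair $x^C,y^C$ is $O(\varepsilon)$-optimal.
\end{proof}

\begin{lem}\label{lem:B}
If every maximizer of $\Phi$ has $p_2=0$, then for some $\delta>0$ it is NP-hard to find a $\delta$-optimal division in Problem~\ref{p:2}.
\end{lem}

\begin{proof}
In every maximizer, $p_1$ maximizes $\varphi$ on $[0,1]$ and $p_1<1$. Hence $\varphi'(p_1)=0$. By compactness, there is $c_0>0$ with the following property. For each small $\varepsilon>0$, there is $\zeta\in(0,\beta\varepsilon)$ such that every profile with $\Phi\ge\Phi^*-2\zeta$ satisfies
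\[
p_1\le1-c_0,\qquad|\varphi'(p_1)|\le\varepsilon,\qquad p_2\le\varepsilon.
\]
Thus $\varphi'=O(\varepsilon)$ within distance $O(\varepsilon)$ of any entry of such a profile. Implied constants in this proof depend only on $f$.

Take a finite rational probability vector with $\Phi\ge\Phi^*-\zeta$. Among the vectors obtainable from it by merging entries, let $p$ have the largest $\Phi$, and then the fewest entries. Any further merging lowers $\Phi$ by at least some $\kappa>0$. Create one pair, called a \textit{hub}, for each entry of $p$. For $\varepsilon<c_0/3$, at least three entries are at most $\varepsilon$. Call three of their hubs the \textit{terminals} $1,2,3$.

Given a graph with edge set $E$ and no isolated vertices, add the following \textit{light} pairs. Each vertex $u$ gives a pair with list $\{1,2\}$. Each oriented edge $(u,v)$ gives pairs $y$ and $z$, with lists $\{2,3\}$ and $\{3,1\}$, and a path $u,y,z,v$. When labels respect the lists, the largest possible number of uncut edges on this path is $2$ if $(u,v)$ has labels $(2,1)$, and $1$ otherwise. So a cut of size $j$ leaves, at best, $4|E|-j$ of the $6|E|$ path edges cut.

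Give each path edge weight $\theta$. Join a light pair with $d_a$ path edges to both terminals on its list with weight $\theta Wd_a$, where $W=\lceil2K_0/\beta\rceil$. These weights define $Y$. Give that pair mass $W'\theta d_a$, where $W'=\lceil2(2W+1)/\rho\rceil$. Choose $\theta$ so that the total light mass $\eta=12W'\theta|E|$ is a constant, sufficiently small in terms of $\varepsilon,\zeta,\kappa$, and $p$. Give the hubs masses $(1-\eta)p_i$. Then Lemma~\ref{lem:round} applies.

Keep the hubs separate, and label the light pairs from their lists in the best way for a cut of size $j$. The resulting value is
\begin{equation}\label{eq:cut}
\Phi(p)-2b(0)\theta\bigl((12W+4)|E|-j\bigr)+O(\varepsilon\eta).
\end{equation}

Now consider a fractional division within $\varepsilon\eta$ of the best of these values. It has $Q\ge\Phi(p)-O(\eta)$. Lemma~\ref{lem:round} therefore gives $\Phi(v)\ge\Phi^*-2\zeta$ and $\chi\le4\varepsilon$. The bound on $\varphi'$ gives $\Phi(v)\le\Phi(v^\ell)+O(\varepsilon\chi)$, so
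\[
Q\le\Phi(v^\ell)+\sum_Cb_CY_C.
\]
If $\ell$ merged two hubs, we would have $Q\le\Phi(p)-\kappa+O(\eta)$, a contradiction. Thus the hubs are separate, and $\Phi(v^\ell)=\Phi(p)+O(\varepsilon\eta)$. All $b_C$ lie in $[\beta/2,K_0]$, and those of the terminals equal $b(0)+O(\varepsilon)$. Replace the latter by $b(0)$, at a cost of $O(\varepsilon\eta)$.

A cut edge between labels $C$ and $C'$ costs its weight times $b_C+b_{C'}$. Moving a light pair onto its list saves at least $\theta Wd_a\beta$ on its terminal edges, and costs at most $2K_0\theta d_a$ on its path edges. We can therefore move all light pairs onto their lists. This gives a cut, of size $j$ say, for which \eqref{eq:cut} is an upper bound on $Q$. Hence $j$ is within $O(\varepsilon|E|)$ of the maximum cut. For small $\varepsilon$, H{\aa}stad's result applies, and the tolerance $\varepsilon\eta$ is a constant.
\end{proof}

\begin{thm}\label{thm:2}
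Let $f$ be $C^2$ and cut-averse, with $f(0,0,0)=0$. If $\sum_i\varphi(p_i)\le\varphi(1)$ for every finite probability vector $p$, then a single community is optimal in every bipartite network. Otherwise Problem~\ref{p:2} is hard on simple bipartite networks.
\end{thm}

\begin{proof}
In the first case, \eqref{eq:averse} gives $Q\le\sum_C\varphi(v_C)\le\varphi(1)$, which is the value of a single community. In the second case, apply Lemma~\ref{lem:A} or Lemma~\ref{lem:B}, followed by Lemmas~\ref{lem:real} and~\ref{lem:source}.
\end{proof}

For Barber's function the normalized $\varphi$ is $-rv^2$, so Lemma~\ref{lem:B} applies. In particular, Theorem~\ref{thm:2} contains the NP-hardness result of Ref.~\cite{MiSu15}.

\section{Concluding remarks}

We have shown that, for a fixed number of communities, changing the smooth quality function cannot remove the computational difficulty unless the function becomes blind. The same holds for cut-averse $C^2$ sums with any number of communities, where the only exception is that one community is always optimal.

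Some restrictions of this kind are necessary. Without a bound on $k$, the mutual information is maximized by singletons. Without the condition $f(0,0,0)=0$, one may take $f=w+\lambda$ with $\lambda>0$ and sum over nonempty communities. Maximizing this function is Cunningham's optimal attack problem~\cite{Cu85}, which is nontrivial and solvable in polynomial time.

We do not know whether Theorem~\ref{thm:1} holds for all continuous functions, or whether a dichotomy holds for sums that are not cut-averse. Our results also do not cover the map equation with an unrestricted number of modules. Finally, the subexponential-time assumption enters only through Khot's theorem. Our reductions run in deterministic polynomial time, so NP-hardness of that hypergraph gap problem, for any constants $d$ and $s<s'$, would make approximation within a constant additive error NP-hard in both theorems.

\begin{thebibliography}{99}
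\bibitem{Fo10} S. Fortunato, Phys. Rep. \textbf{486}, 75 (2010).
\bibitem{NeGi04} M. E. J. Newman and M. Girvan, Phys. Rev. E \textbf{69}, 026113 (2004).
\bibitem{Ba07} M. J. Barber, Phys. Rev. E \textbf{76}, 066102 (2007).
\bibitem{Br08} U. Brandes, D. Delling, M. Gaertler, R. G\"orke, M. Hoefer, Z. Nikoloski, and D. Wagner, IEEE Trans. Knowl. Data Eng. \textbf{20}, 172 (2008).
\bibitem{DaDe13} B. DasGupta and D. Desai, J. Comput. Syst. Sci. \textbf{79}, 50 (2013).
\bibitem{DLT15} T. N. Dinh, X. Li, and M. T. Thai, in \textit{Proc. ICDM} (2015); arXiv:1602.01016.
\bibitem{KMM21} Y. Kawase, T. Matsui, and A. Miyauchi, J. Comput. Syst. Sci. \textbf{117}, 182 (2021); arXiv:1601.03316.
\bibitem{GM26} D. Garc\'ia-Soriano and A. Miyauchi, arXiv:2609.35453 (2026).
\bibitem{MiSu15} A. Miyauchi and N. Sukegawa, \textit{Maximizing Barber's bipartite modularity is also hard}, arXiv:1310.4656 (2013).
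\bibitem{KaNe11} B. Karrer and M. E. J. Newman, Phys. Rev. E \textbf{83}, 016107 (2011).
\bibitem{DMM03} I. S. Dhillon, S. Mallela, and D. S. Modha, in \textit{Proc. KDD} (2003), p. 89.
\bibitem{RoBe08} M. Rosvall and C. T. Bergstrom, Proc. Natl. Acad. Sci. USA \textbf{105}, 1118 (2008).
\bibitem{BiCh09} P. J. Bickel and A. Chen, Proc. Natl. Acad. Sci. USA \textbf{106}, 21068 (2009).
\bibitem{LaMa14} T. van Laarhoven and E. Marchiori, J. Mach. Learn. Res. \textbf{15}, 193 (2014).
\bibitem{ThZi16} J. Thapper and S. \v Zivn\'y, J. ACM \textbf{63}(4), 37 (2016).
\bibitem{BuMa10} A. A. Bulatov and D. Marx, Log. Methods Comput. Sci. \textbf{6}(4) (2010).
\bibitem{Ha01} J. H{\aa}stad, J. ACM \textbf{48}, 798 (2001).
\bibitem{Kh06} S. Khot, SIAM J. Comput. \textbf{36}, 1025 (2006).
\bibitem{AlNa06} N. Alon and A. Naor, SIAM J. Comput. \textbf{35}, 787 (2006).
\bibitem{Da94} E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, SIAM J. Comput. \textbf{23}, 864 (1994).
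\bibitem{Cu85} W. H. Cunningham, J. ACM \textbf{32}, 549 (1985).
\end{thebibliography}

\end{document}
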